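# THE SHARP TUBE ESTIMATE FOR REDUCED DIMENSION PATH FOLLOWING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular Newton homotopy curve is an integral curve of the unit tangent field of a mapping $G:R^n\to R^{n-1}$. For every concave modulus of continuity $\omega$ of $DG$, we determine up to absolute constants how far an integral curve with a sufficiently close initial point can be from it at equal arc length. For a Lipschitz Jacobian, the exponential factor of Zhang and Feng can be replaced by one that is quadratic in the length, and an example shows that this is optimal. Lipschitz dependence on the initial point is guaranteed exactly when $\int_0^1\omega(t)^2t^{-2}dt<\infty$; for Hölder Jacobians, exactly when the exponent exceeds $1/2$. For small steps, we also prove that an iteration without correctors approximates the parametrized curve with the least worst-case error among deterministic methods, up to a constant factor.

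## §1. Introduction

Let $F:R^n\to R^n$, $n\ge2$, and suppose that a root of $F$ is sought along a regular curve of the Newton homotopy. This curve $x(s)$, $0\le s\le L$, satisfies $n-1$ equations $G(x)=0$ and is an integral curve of their unit tangent field. Zhang and Feng [1] base a method without correctors on the tube swept out by the neighboring integral curves $y(s)$. If $DF$ has Lipschitz constant $K$ and $\|DG^+\|\le\gamma$ on the curve, they show that an initial error grows at most by the factor $e^{\sqrt2K\gamma L}$. Their tube is accordingly exponentially thin.

Here we find how far both the conclusion and the hypothesis can be improved. In suitable units, let $\|DG^+\|\le1$ on the curve and let $DG$ have modulus of continuity $\omega/100$, where $\omega$ is concave and $\omega(1)=1$. Suppose $L\ge4$, and put

$$\Phi(d)=d\int_d^\infty\frac{\min\{\omega(t),1\}^2}{t^2}\,dt. \tag{1.1}$$

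We prove the following, with constants independent of $n$, $L$ and $\omega$.

(i) For an initial error $\delta$, the worst value of $\max_s\|y(s)-x(s)\|$ has the exact order
$$L\,\Phi\big(\omega(L)\delta\big),$$
provided this number is below an absolute constant (Theorems 2.5 and 4.3).

(ii) In the setting of [1], with $K\gamma L\ge1$, the correct growth factor is therefore $(K\gamma L)^2$. An estimate linear in $\delta$ holds for all Hölder Jacobians of exponent $\alpha>1/2$, although the tangent field need not be Lipschitz. It can fail for every $\alpha\le1/2$ (Corollaries 4.4 and 4.5).

(iii) If $L\omega(L/m)^2\le1/100$, the least worst-case error in $x(s)$ of a deterministic method with $m$ evaluations of $(G,DG)$ has the exact order $L\omega(L/m)^2$. It is attained without a corrector (Theorems 3.1 and 5.1).

The estimate of [1] combines Gronwall's lemma with Rheinboldt's bound [2] for the tangent. That neighboring level curves stay close *as sets* follows from the implicit function theorem; the difficulty is to compare their lengths. For smooth plane functions this can be done with the classical curvature formula, see Ding [3], but our curves need not have a curvature. Marconi [4] uses a first integral to study Sobolev and BV regularity of plane flows.

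Our tools are the dyadic estimate of Young's integral [5] and a lacunary sequence of Oskolkov's type [6]. The exponent $1/2$ arises for a similar reason for $C^{1,\alpha}$ isometric embeddings [7]. Second order accuracy of Euler–Newton methods for smooth mappings is classical [8, Chapter 5], as is the device of hiding bumps between evaluation points [9]. We have not found the two-sided estimates or the threshold in earlier work.

We use the following notation. Norms are Euclidean or spectral, and $A^+$ is the pseudo-inverse of $A$. The letters $c,C$ denote positive absolute constants, which may change from line to line. A function $f$ *has modulus* $M\omega$ if $\|f(y)-f(z)\|\le M\omega(\|y-z\|)$ on its domain.

## §2. The Basic Curve and Its Neighbors

Consider the Newton homotopy $F(x)-(1-t)F(x_0)$. After a rotation of the range, $F(x_0)$ lies on the first axis, and the homotopy curve lies in the zero set of $G=(F_2,\dots,F_n)^T$. On the open set $\Re(G)$ where $DG$ has rank $n-1$, define $v(y)$ by

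$$DG(y)v(y)=0,\qquad\|v(y)\|=1,\qquad\det\begin{pmatrix}v(y)^T\\DG(y)\end{pmatrix}<0,$$

and consider

$$\text{(I)}\qquad\dot y(s)=v(y(s)),\qquad y(0)=y_0\in\Re(G).$$

If $G$ is $C^1$, its level sets in $\Re(G)$ are locally $C^1$ curves. A solution of (I) runs along one of them with unit speed in the prescribed direction. Hence (I) has a unique maximal solution. We write $x(s)$ for the solution starting at $x_0$. The earlier result is as follows.

**Theorem 2.1** [1, Theorem 2.7]. *Let $F$ be $C^2$, let $DF$ have Lipschitz constant $K$, and let the homotopy curve be regular, of length $L$, with $\|DG^+\|\le\gamma$ on it. If $\|y_0-x_0\|<(K\gamma)^{-1}e^{-\sqrt2K\gamma L}$, then $y$ exists on $[0,L]$ and $\|y(s)-x(s)\|\le e^{\sqrt2K\gamma s}\|y_0-x_0\|$.*

From now on $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal C(\omega,L)$ consist of the pairs $(G,x_0)$, with $G\in C^1(R^n,R^{n-1})$, $x_0\in\Re(G)$ and $G(x_0)=0$, such that

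(1) $DG$ has modulus $\omega/100$;

(2) $x(s)$ exists on $[0,L]$, and $\|DG(x(s))^+\|\le1$ there.

The situation of Theorem 2.1 is brought into this form, with $\omega(t)=t$ and length $100K\gamma L$, by the substitution

$$G(z)\ \longmapsto\ (\gamma/r)\,G(rz),\qquad r=(100K\gamma)^{-1}. \tag{2.1}$$

By concavity, $\omega(t)/t$ is nonincreasing. Thus

$$\omega(at)\le a\omega(t)\quad(a\ge1),\qquad\omega(r)\min\{1,t/r\}\le\omega(t)\quad(r>0). \tag{2.2}$$

In particular, a function bounded by $M\omega(r)$ and with Lipschitz constant $M\omega(r)/r$ has modulus $2M\omega$.

Write $\bar\omega=\min\{\omega,1\}$. From (1.1) and $\Phi(d)=\int_1^\infty\bar\omega(rd)^2r^{-2}dr$, we see that $\Phi$ is nondecreasing, $\Phi(0+)=0$, and $\Phi(d)/d$ is nonincreasing. Moreover,

$$\Phi(ad)\le a\Phi(d)\quad(a\ge1),\qquad\Phi(d)\ge\max\{d,\omega(d)^2\}\quad(d\le1). \tag{2.3}$$

Let $a\in\Re(G)$, $G(a)=0$, $A=DG(a)$ and $\|A^+\|\le3/2$. The *chart at $a$* assigns the coordinates $(\xi,\eta)$ to the point $a+\xi v(a)+\eta$, where $\eta\perp v(a)$. Put

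$$\hat G=A^+G,\qquad Z=\{(\xi,\eta);\ |\xi|\le4,\ \|\eta\|\le4\}.$$

The mapping $\hat G$ takes values in $v(a)^\perp$ and has the same level sets as $G$. Its derivative has modulus $0.015\,\omega$ and equals $(0,I)$ at $a$. Therefore

$$\|D\hat G-(0,I)\|\le0.015\,\omega(6)<1/10\quad\text{on }Z. \tag{2.4}$$

**Lemma 2.2.** *For $w\perp v(a)$ with $\|w\|\le1$, the set $Z\cap\{\hat G=w\}$ is the graph of a $C^1$ function $p_w$ on $[-4,4]$, and*

$$\|p_w-p_0\|\le2\|w\|,\qquad p_w'(\xi)=S(\xi,p_w(\xi)),$$

*where $S=-\hat G_\eta^{-1}\hat G_\xi$. On $Z$ we have $\|S\|\le1/9$ and $v=(1,S)/\|(1,S)\|$, and both $S$ and $v$ have modulus $\omega/50$.*

*Proof.* By (2.4), the mapping $\eta\mapsto\eta-\hat G(\xi,\eta)+w$ sends the ball of radius $4$ into that of radius $1.6$ and has Lipschitz constant $1/10$. Its fixed point is $p_w(\xi)$, and $\|p_w-p_0\|\le\|w\|/0.9$. The implicit function theorem gives the formula for $p_w'$, and (2.4) gives $\|S\|\le1/9$. The modulus of $S$ follows from

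$$\hat G_\eta(z)\big(S(z)-S(z')\big)=\big(D\hat G(z')-D\hat G(z)\big)\big(1,S(z')\big).$$

The vector $(1,S)$ spans the kernel of $DG$. It has the required orientation at $a$, hence on all of the connected set $Z$. Finally, $S\mapsto(1,S)/\|(1,S)\|$ has Lipschitz constant $1$. ∎

The next lemma is Young's dyadic estimate [5], stopped at the scale $d$.

**Lemma 2.3.** *Let $0<d\le1$, and let $f,h$ be vector functions on $[0,\beta]$, $\beta\le1$, with $h\in C^1$. Suppose that $f$ has modulus $M_1\omega$, that $h$ has modulus $M_2d\,\omega$, and that $\|h'\|\le M_2\omega(d)$. Then*

$$\Big|\int_0^\beta(f-f(0))^Th'\,d\xi\Big|\le3M_1M_2\Phi(d).$$

*Proof.* Let $r_j=2^{-j}\beta$, and let $J\ge0$ be the first index with $r_J\le d$. Divide $[0,\beta]$ into $2^j$ equal intervals, and let $f_j$ equal, on each of them, the value of $f$ at its left end. Then $f_0=f(0)$ and

$$\Big|\int(f-f_J)^Th'\Big|\le M_1M_2\omega(d)^2\le M_1M_2\Phi(d).$$

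For $j<J$, the integral of $(f_{j+1}-f_j)^Th'$ is a sum of $2^j\le1/r_j$ terms. Each is the product of an increment of $f$ and an increment of $h$ over intervals of length $r_j/2$. The integral is thus bounded in absolute value by

$$M_1M_2\,d\,\frac{\omega(r_j)^2}{r_j}\le2M_1M_2\,d\int_{r_j}^{2r_j}\frac{\bar\omega(t)^2}{t^2}\,dt.$$

The intervals $(r_j,2r_j)$, $j<J$, are disjoint and lie in $(d,\infty)$. Summation gives the result. ∎

Denote the signed length of a graph by $\ell_w(\beta)=\int_0^\beta(1+\|p_w'\|^2)^{1/2}d\xi$.

**Lemma 2.4.** *If $\|w\|\le d\le1$ and $0\le\beta\le1$, then $|\ell_w(\beta)-\ell_0(\beta)|\le C\Phi(d)$.*

*Proof.* Put $p=p_0$, $q=p_w$, $h=q-p$. Subtracting the equations of the two graphs, we get

$$B(\xi)h(\xi)=w,\qquad B(\xi)=\int_0^1\hat G_\eta\big(\xi,(1-t)p(\xi)+tq(\xi)\big)\,dt.$$

Here $\|B^{-1}\|\le10/9$, and $B$ has modulus $0.03\,\omega$ because $\|p'\|,\|q'\|\le1/9$. Hence $h=B^{-1}w$ has modulus $d\,\omega$. By Lemma 2.2, we also have $\|h\|\le2d$ and $\|h'\|\le\omega(2d)/50\le\omega(d)$. Now

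$$\ell_w(\beta)-\ell_0(\beta)=\int_0^\beta f^Th'\,d\xi,\qquad f=\frac{p'+q'}{\sqrt{1+\|p'\|^2}+\sqrt{1+\|q'\|^2}}.$$

Since $p'$ and $q'$ have modulus $\omega/25$, the function $f$ has modulus $C\omega$. Also $|f(0)^T(h(\beta)-h(0))|\le4d$. Lemma 2.3 and (2.3) complete the proof. ∎

**Theorem 2.5.** *There are absolute constants $c_0,C>0$ with the following property. Let $L\ge1$, $(G,x_0)\in\mathcal C(\omega,L)$ and $L\Phi(\omega(L)\delta)\le c_0$. If $\|y_0-x_0\|\le\delta$, then the solution of* (I) *exists on $[0,L]$, and*

$$\max_{0\le s\le L}\|y(s)-x(s)\|\le CL\,\Phi\big(\omega(L)\delta\big). \tag{2.5}$$

*Proof.* Put $d=2\omega(L)\delta$. If $c_0<1/2$, then $\delta\le d\le1$. Let $a$ be any point of the basic curve and $A=DG(a)$. The segment from $x_0$ to $y_0$ lies within distance $L+1$ of $a$. Integrating $A^+DG$ along it gives

$$\|A^+G(y_0)\|\le\big(1+\omega(L+1)/100\big)\delta\le d. \tag{2.6}$$

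So in every chart along the curve, the level set $G=G(y_0)$ is a graph $p_w$ with $\|w\|\le d$.

Fix $s\in[0,L]$. Put $J=\lceil L\rceil$, $s_j=js/J$ and $a_j=x(s_j)$. Let $b_j$ be the point of that graph with $\xi=0$ in the chart at $a_j$. Then $\|b_j-a_j\|\le2d$.

In the chart at $a_j$ we have $a_{j+1}=(\beta,p_0(\beta))$, where $0\le\beta\le1$ and $\ell_0(\beta)=s_{j+1}-s_j$. Since $\|b_{j+1}-a_j\|\le3$, the point $b_{j+1}$ belongs to $Z$. It therefore equals $(\beta',p_w(\beta'))$ with $|\beta'-\beta|\le2d$. The solution through $b_j$ reaches $b_{j+1}$ after the signed time $\ell_w(\beta')$, and by Lemma 2.4,

$$|\ell_w(\beta')-(s_{j+1}-s_j)|\le3d+C\Phi(d)\le C\Phi(d).$$

In the chart at $a_0$, the point $y_0$ lies on the graph of $p_w$ and has $|\xi|\le\delta$. Hence $y$ passes through $b_0$ at a time $\sigma_0$ with $|\sigma_0|\le2\delta$. Adding the times, we find that $y(\sigma_J)=b_J$ for some $\sigma_J$ with

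$$|\sigma_J-s|\le CL\Phi(d).$$

If $c_0$ is small, the right side is at most $1$. By Lemma 2.2, $y$ is defined on $[\sigma_J-1,\sigma_J+1]$, hence at $s$. Finally,

$$\|y(s)-x(s)\|\le|s-\sigma_J|+\|b_J-a_J\|\le CL\Phi(d),$$

and (2.3) gives (2.5). ∎

The parametrization by arc length matters here. For $G(\xi,\eta)=\eta+|\eta|^{1+\alpha}$, the integral curves of the unnormalized tangent $(-G_\eta,G_\xi)$ from $(0,0)$ and $(0,\delta)$ are at least $\delta^\alpha$ apart at time $1$, for every $0<\alpha<1$.

## §3. Algorithm and Convergence

**Iteration without correctors.** Given $m$, set $\tau=L/m$ and $z_0=x_0$. For $k=0,\dots,m-1$, compute

$$z_{k+1}=z_k-DG(z_k)^+G(z_k)+\tau v(z_k). \tag{3.1}$$

Let $z(s)$ be the piecewise linear function with $z(k\tau)=z_k$.

This is a step of Euler–Newton type [8] with a single evaluation of $(G,DG)$. It differs from Step 2 of [1] in that its normal part is not damped.

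**Theorem 3.1.** *Let $L\ge1$, $(G,x_0)\in\mathcal C(\omega,L)$ and $L\omega(\tau)^2\le1/100$. Then* (3.1) *is well defined, and*

$$\max_{0\le s\le L}\|z(s)-x(s)\|\le5L\,\omega(\tau)^2.$$

*Proof.* Put $\theta=\omega(\tau)$, so that $\tau\le\theta\le1/10$. By Lemma 2.2, $x$ extends to $[0,L+1]$. The smallest singular value of $DG$ is at least $0.99$ on this extension, so charts exist at all its points.

We construct $0=\sigma_0<\sigma_1<\cdots<\sigma_m$ such that $e_k=z_k-x(\sigma_k)$ satisfies

$$\|e_k\|\le\tau\theta,\qquad|e_k^T\dot x(\sigma_k)|\le\tau\theta^2,\qquad|\sigma_k-k\tau|\le3k\tau\theta^2. \tag{3.2}$$

This holds for $k=0$. Assume it for some $k<m$. Then $\sigma_k\le L+1$, and we work in the chart at $a=x(\sigma_k)$, with $u=v(a)$.

The vector $\nu=-DG(z_k)^+G(z_k)$ is the shortest solution of $D\hat G(z_k)\nu=-\hat G(z_k)$. By (2.4), $\|\nu\|\le(11/9)\|e_k\|\le2\tau\theta$. Moreover, $\nu\perp v(z_k)$ and $\|v(z_k)-u\|\le\theta/50$. Hence

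$$|\nu^Tu|\le\tau\theta^2/25,\qquad0\le1-v(z_k)^Tu\le\theta^2/5000.$$

The $\xi$-coordinate $\beta$ of $z_{k+1}$ therefore satisfies $|\beta-\tau|\le2\tau\theta^2$.

The step has length at most $2\tau$ and solves the linearized equation, so

$$\|\hat G(z_{k+1})\|\le0.015\,\omega(2\tau)\,2\tau\le0.06\,\tau\theta.$$

Put $\sigma_{k+1}=\sigma_k+\ell_0(\beta)$, so that $x(\sigma_{k+1})=(\beta,p_0(\beta))$. Lemma 2.2 gives $\|e_{k+1}\|\le\tau\theta$.

The graph of $p_0$ over $[0,\beta]$ lies within distance $2\tau$ of $a$. On it, $\|p_0'\|\le\theta$ and $\|v-u\|\le\theta$. As $e_{k+1}\perp u$, the second inequality of (3.2) follows for $k+1$. The third follows from $0\le\ell_0(\beta)-\beta\le\tau\theta^2$.

Thus $\|z_k-x(k\tau)\|\le3L\theta^2+\tau\theta$ for all $k$. Since $\dot x$ varies by at most $\theta$ over one step, linear interpolation adds at most $\tau\theta$. Finally, $\tau\theta\le L\theta^2$. ∎

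## §4. Example

We construct a plane mapping that attains the bound (2.5). In one region its level curves spread apart by a factor of order $\omega(L)$. In another they oscillate on many scales, with amplitudes that increase with the level.

We first choose the scales, in the manner of [6]. Put $t_0=1$ and write $\omega_k=\omega(t_k)$. Given $t_k$, let $t_{k+1}$ be the largest $t\in\{1,1/2,1/4,\dots\}$ with

$$\omega(t)\le\omega_k/2\qquad\text{and}\qquad\omega(t)/t\ge2\omega_k/t_k. \tag{4.1}$$

If there is no such $t$, the sequence stops.

**Lemma 4.1.** *For all $t,d>0$,*

$$\sum_k\omega_k\min\{1,t/t_k\}\le4\omega(t),\qquad\Phi(d)\le32\sum_k\omega_k^2\min\{1,d/t_k\}. \tag{4.2}$$

*Proof.* By (4.1), the terms of the first sum with $t_k\le t$, and those with $t_k>t$, are each dominated by a geometric series with sum $2\omega(t)$.

For the second inequality we claim that

$$\bar\omega(t)\le4\max_k\omega_k\min\{1,t/t_k\}. \tag{4.3}$$

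For $t\ge1$, take $k=0$. Let $t_{k+1}\le t\le t_k$. The number $2t_{k+1}$ violates one of the conditions (4.1). If it violates the first, then
$$\omega(t)\le\omega_k<2\omega(2t_{k+1})\le4\omega_{k+1}.$$
If it violates the second, then
$$\omega(t)/t\le\omega(2t_{k+1})/t_{k+1}<4\omega_k/t_k.$$
If the sequence stops at $t_k$, the second condition fails for all small dyadic $t$, so $\omega(t)/t\le2\omega_k/t_k$ for all $t$. This proves (4.3).

Now square (4.3), replace the maximum by the sum, and use
$$d\int_d^\infty\min\{t^{-2},t_k^{-2}\}\,dt\le2\min\{1,d/t_k\}.\qquad∎$$

Let $L\ge4$ and $N=\lfloor L/4\rfloor$, so that $N\ge L/8$. Fix a smooth $\chi:R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define

$$W(\xi,\lambda)=\sum_k\omega_kt_k\Big(2+\arctan\frac{\lambda}{t_k}\Big)\sin\frac{2\pi\xi}{t_k},$$

$$U(\xi,\lambda)=\frac\lambda2+\varepsilon\chi(\xi-N)W(\xi,\lambda).$$

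Here $\varepsilon$ is a small absolute constant, on which we impose finitely many upper bounds. In expressions $C\varepsilon^j$, the constant $C$ does not depend on $\varepsilon$.

The $k$-th term of $W$ and its gradient are bounded by $C\omega_k$, and this gradient has Lipschitz constant $C\omega_k/t_k$. Hence $W$ is $C^1$ and has period $1$ in $\xi$, both $W$ and $\nabla W$ are bounded by $C$, and $\nabla W$ has modulus $C\omega$ by (4.2). It follows that $\nabla U$ has modulus $C\varepsilon\omega$. For small $\varepsilon$ we also have $|U_\xi|\le1/4$ and $1/4\le U_\lambda\le3/4$.

Define $g_0$ on $R^2$ by

$$U(\xi,g_0(\xi,\eta))=\eta.$$

Then $\nabla g_0=(-U_\xi,1)/U_\lambda$, evaluated at $(\xi,g_0)$. Thus $\partial_\eta g_0>1$ and $\|\nabla g_0\|\le5$, and $\nabla g_0$ has modulus $C\varepsilon\omega\le\omega/200$.

The level sets of $g_0$ are the graphs of $U(\cdot,\lambda)$, and solutions of (I) run along them to the left. The zero set passes through the origin and coincides with the $\xi$-axis for $\xi\ge2N$. Its length over $[0,3N]$ is less than $4N\le L$. Choose $x_0=(b,0)$, $b\ge3N$, so that its length over $[0,b]$ is $L$. Then $(g_0,x_0)\in\mathcal C(\omega,L)$ and $x(L)=0$.

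**Lemma 4.2.** *Let $0<d\le1$. Let $y(s)$, $s\in R$, run to the left with unit speed along a $C^1$ graph whose slope is at most $1$ in absolute value and which coincides with $\{g_0=d\}$ over $[0,N]$. Then*

$$\max_{0\le s\le L}\|y(s)-x(s)\|\ge cL\Phi(d).$$

*Proof.* Over $[0,N]$ the two graphs are $p=\varepsilon W(\cdot,0)$ and $q=d/2+\varepsilon W(\cdot,d)$. Their difference is

$$h=\frac d2+\varepsilon\int_0^dW_\lambda(\cdot,\lambda)\,d\lambda,$$

so $h$ has modulus $C\varepsilon d\,\omega$. Also $|h'|=\varepsilon|W_\xi(\cdot,d)-W_\xi(\cdot,0)|\le C\varepsilon\omega(d)$. Write

$$\sqrt{1+q'^2}-\sqrt{1+p'^2}=\tfrac12(q'^2-p'^2)+R(p',q')h',$$

$$R(P,Q)=(P+Q)\Big(\frac1{\sqrt{1+P^2}+\sqrt{1+Q^2}}-\frac12\Big).$$

For $|P|,|Q|\le1$ we have $\|\nabla R\|\le C(P^2+Q^2)$. The functions $p',q'$ are bounded by $C\varepsilon$ and have modulus $C\varepsilon\omega$. Hence $R(p',q')$ has modulus $C\varepsilon^3\omega$. Since $h(1)=h(0)$, Lemma 2.3 gives

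$$\Big|\int_0^1R(p',q')h'\,d\xi\Big|\le C\varepsilon^4\Phi(d).$$

The frequencies $1/t_k$ are distinct integers, and $(2+\arctan t)^2-4\ge\pi\min\{1,t\}$ for $t\ge0$. By Parseval's identity and (4.2),

$$\frac12\int_0^1(q'^2-p'^2)\,d\xi=\pi^2\varepsilon^2\sum_k\omega_k^2\Big[\Big(2+\arctan\frac d{t_k}\Big)^2-4\Big]\ge\frac{\pi^3}{32}\varepsilon^2\Phi(d).$$

For small $\varepsilon$, the graph of $q$ is therefore longer than that of $p$ by at least $\varepsilon^2\Phi(d)/2$ over each of the $N$ periods.

Let $s(\xi)$ and $\sigma(\xi)$ be the times at which $x$ and $y$ have abscissa $\xi$. The difference $\sigma-s$ changes by at least $N\varepsilon^2\Phi(d)/2$ between $\xi=N$ and $\xi=0$. At one of these two abscissas, $|\sigma-s|\ge N\varepsilon^2\Phi(d)/4$, and there $s\in[0,L]$. The abscissa of $y$ decreases at a rate of at least $1/\sqrt2$. Hence $\|y(s)-x(s)\|\ge|\sigma-s|/\sqrt2\ge cL\Phi(d)$. ∎

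**Theorem 4.3.** *For every $\omega$, $L\ge4$ and $n\ge2$, there are a $C^1$ diffeomorphism $F$ of $R^n$ with $\det DF\ge1$ and a point $x_0$ with the following properties. The Newton homotopy curve from $x_0$ to the root has length $L$, and $(G,x_0)\in\mathcal C(\omega,L)$. For every $0<\delta\le1/(3\omega(L))$, some solution of* (I) *with $\|y_0-x_0\|=\delta$ satisfies*

$$\max_{0\le s\le L}\|y(s)-x(s)\|\ge cL\,\Phi\big(\omega(L)\delta\big). \tag{4.4}$$

*For $\omega(t)=t$, the mapping $F$ is $C^\infty$.*

*Proof.* For $n=2$, take $x_0$ as above and $F=(\xi,g)$, where

$$g(\xi,\eta)=g_0(\xi,\eta)+\varepsilon N\omega(N)\Big(1-\chi\Big(\frac\xi N-2\Big)\Big)\arctan\frac\eta N.$$

The gradient of the added term is bounded by $C\varepsilon\omega(N)$ and has Lipschitz constant $C\varepsilon\omega(N)/N$. By (2.2), it has modulus $\omega/200$ for small $\varepsilon$. Since $g_\eta>1$, the mapping $F$ is a diffeomorphism with $\det DF>1$.

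The added term vanishes for $\xi\le2N$. For $\xi\ge2N$ we have $g_0=2\eta$, and the added term is a nonnegative multiple of $\arctan(\eta/N)$. So $g$ and $g_0$ have the same zero set. As $F(x_0)=(b,0)$ and $F(0)=0$, the homotopy curve is $x(s)$, $0\le s\le L$.

Take $y_0=(b,\delta)$ and $d=g(y_0)=2\delta+\varepsilon N\omega(N)\arctan(\delta/N)$. Then

$$\frac{\varepsilon}{16}\,\omega(L)\delta\le d\le3\omega(L)\delta\le1.$$

The set $\{g=d\}$ is a graph over the whole $\xi$-axis. For $\xi\le2N$ it coincides with $\{g_0=d\}$. For $\xi\ge2N$ it has $0\le\eta\le1/2$, so that $|g_\xi|\le C\varepsilon\omega(N)/N\le C\varepsilon$ on it. Its slope is therefore at most $1$ in absolute value. Lemma 4.2 and (2.3) give (4.4).

For $n>2$, append the components $x_3,\dots,x_n$ to $F$. If $\omega(t)=t$, the sequence $t_k$ stops at $t_0$, and $F$ is smooth. ∎

For $\omega(t)=t$ and $d\le1$ we have $d\le\Phi(d)\le2d$. Undoing (2.1) in Theorems 2.5 and 4.3, we obtain the sharp form of Theorem 2.1.

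**Corollary 4.4.** *Let $F$ and the curve be as in Theorem 2.1, with $\Lambda=K\gamma L\ge1$. If $\|y_0-x_0\|\le c/(K\gamma\Lambda^2)$, then $y$ exists on $[0,L]$ and*

$$\max_{0\le s\le L}\|y(s)-x(s)\|\le C\Lambda^2\|y_0-x_0\|.$$

*For all such $K,\gamma,L$ there is a $C^\infty$ diffeomorphism satisfying the hypotheses for which, for every $0<\delta\le c/(K\gamma\Lambda)$, some initial error of size $\delta$ grows to at least $c\Lambda^2\delta$.*

Thus, for large $\Lambda$, the largest radius of initial points that guarantees $\|y(s)-x(s)\|\le(K\gamma)^{-1}$ on $[0,L]$ has the exact order $K^{-3}\gamma^{-3}L^{-2}$.

**Corollary 4.5.** *Fix $\omega$, $L\ge4$ and $n\ge2$. The estimate $\max_s\|y(s)-x(s)\|=O(\|y_0-x_0\|)$, as $y_0\to x_0$, holds for every member of $\mathcal C(\omega,L)$ if and only if*

$$\int_0^1\frac{\omega(t)^2}{t^2}\,dt<\infty.$$

*Proof.* As $d\to0$, the quotient $\Phi(d)/d$ tends to $1$ plus this integral. Apply Theorems 2.5 and 4.3, noting that the mapping in Theorem 4.3 does not depend on $\delta$. ∎

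For $\omega(t)=t^\alpha$, $L\ge4$ and small $\delta$, we get the following table, with constants depending only on $\alpha$.

| Exponent | Order of the worst separation |
|---|---|
| $1/2<\alpha\le1$ | $L^{1+\alpha}\,\delta$ |
| $\alpha=1/2$ | $L^{3/2}\,\delta\,\log\dfrac{e}{L^{1/2}\delta}$ |
| $0<\alpha<1/2$ | $L^{1+2\alpha^2}\,\delta^{2\alpha}$ |

## §5. Lower Bounds for Algorithms

Consider any deterministic method which is given $\omega,L,x_0$, evaluates $G$ and $DG$ at no more than $m$ adaptively chosen points, and returns a function $z:[0,L]\to R^n$. Its *error* is the supremum of $\|z(s)-x(s)\|$ over $0\le s\le L$ and over $\mathcal C(\omega,L)$.

**Theorem 5.1.** *Let $n\ge2$, $m\ge L\ge4$ and $\tau=L/m$.*

(1) *Every such method has error at least $cL\omega(\tau)^2$.*

(2) *If the method evaluates only $DG$, and $L\omega(\tau)\le1$, then its error is at least $cL\Phi(L\omega(\tau))\ge cL^2\omega(\tau)$.*

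*Proof.* We treat $n=2$; further components are appended as before. Fix a smooth $\varphi\ge0$, not identically zero and supported in $(0,1)$, with $|\varphi|,|\varphi'|,|\varphi''|\le1/400$.

Suppose the method has been run on some mapping. Divide a given interval of the $\xi$-axis into $2m$ parts of length $t\le1$. Select $m$ parts $(\xi_i,\xi_i+t)$ which contain no abscissa of an evaluation point, and put

$$V(\xi)=\omega(t)\sum_{i=1}^m\varphi\Big(\frac{\xi-\xi_i}{t}\Big).$$

Both $V$ and $tV'$ are bounded by $1$, and by (2.2) they have modulus $\omega/200$.

(1) Run the method on $G=\eta$ with $x_0=(L,0)$, so that $x(L)=0$. Form $V$ on $[0,L]$, where $t=\tau/2$. The mapping $\tilde G=\eta-tV(\xi)$, with the same $x_0$, belongs to the class and gives the same evaluations.

The length of its zero set over $[0,L]$ exceeds $L$ by at least

$$\frac13\int(tV')^2d\xi=\frac{L}{6}\,\omega(t)^2\int\varphi'^2\ge cL\omega(\tau)^2.$$

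At time $L$ its basic curve therefore still has abscissa at least $cL\omega(\tau)^2$. The method returns the same function for both mappings, so it errs by at least half of this amount on one of them.

(2) Run the method on the pair $(g_0,x_0)$ of §4. Form $V$ on $[2N,3N]$, where $\tau/16\le t\le\tau$, and put

$$\tilde G(\xi,\eta)=g_0(\xi,\eta)-\int_\xi^\infty V.$$

Then $(\tilde G,x_0)\in\mathcal C(\omega,L)$, and $\nabla\tilde G=\nabla g_0$ at all evaluation points. The zero set of $\tilde G$ is a graph of slope at most $1$ in absolute value. For $\xi\le2N$ it coincides with $\{g_0=d\}$, where

$$d=\int V=\frac N2\,\omega(t)\int\varphi,\qquad cL\omega(\tau)\le d\le1.$$

By Lemma 4.2 and (2.3), the two basic curves are at least $cL\Phi(L\omega(\tau))$ apart at some $s\in[0,L]$. Again the method cannot distinguish the two mappings. ∎

Consequently, in the range of Theorem 3.1, correctors can improve the error of (3.1) by at most a constant factor for the same number of evaluations. The residual term in (3.1), however, cannot be dispensed with. For a Lipschitz Jacobian, $L\ge4$ and $m\ge10L^2$, the iteration has error of the exact order $L^3/m^2$. Every deterministic method that integrates (I) from $m$ values of the tangent field has error at least $cL^3/m$.
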